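# Algebraic degree and closed formulas for low-rank matrix approximation

Claude

*Autonomous unpublished manuscript*

Let $H$ be a complex $m\times n$ matrix, $m\le n$, with $d$ singular values above $\varepsilon$ and none equal to $\varepsilon$. The truncated SVD gives a rank $d$ matrix within $\varepsilon$ of $H$ in 2-norm. The Schur method gives another, by a finite recursion that can break down. This paper asks how simple, algebraically, the choice of an approximant can be. We show that the least algebraic degree of a semialgebraic rule that returns an $\varepsilon$-approximant of rank at most $k$, for generic such $H$, is exactly the covering number $C(m,k,d)$ of design theory. The minimum is attained by selecting columns of the Schur factor. For $k=d$ it is $\binom md$, the degree of the truncated SVD itself. We also show that breakdown can be avoided without pivoting. In exact arithmetic, one fixed sequence of $O(m^2n+m^8)$ arithmetic operations and square roots gives a minimal-rank $\varepsilon$-approximant of every $H$ that has no singular value equal to $\varepsilon$.

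Keywords: matrix approximation, Schur algorithm, algebraic degree, covering designs, breakdown.

## 1. INTRODUCTION AND MOTIVATION

Fix a tolerance $\varepsilon>0$ and dimensions $m\le n$. For a complex $m\times n$ matrix $H$, let $d(H)$ be the number of its singular values that exceed $\varepsilon$. Given $k$ with $d(H)\le k\le m$, we look for a matrix $\hat H$ with

$$\begin{array}{ll}(a)&\|H-\hat H\|\le\varepsilon,\\ (b)&\operatorname{rank}(\hat H)\le k,\end{array}\tag{1}$$

where the norm is the 2-norm. No rank below $d(H)$ is possible.

For $k=d(H)$, and provided that $\varepsilon$ is not a singular value, Van der Veen [1, 2] described all solutions of (1) and computed one from a hyperbolic QR factorization of $[\varepsilon I\;\;H]$. This Schur method rests on the observation that (1) usually has many solutions, some of which are easier to obtain than the optimal one, the truncated SVD (TSVD). We ask how much this freedom is worth.

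1. *Does it lower the algebraic degree?* The TSVD is an algebraic function of $H$ with $\binom md$ branches, one for each choice of $d$ singular values. The Schur column space is piecewise rational, with one expression for each way of placing $d$ minus signs on the $m$ columns of a triangular factor. These are again $\binom md$ branches. Could a third method do with fewer? What is saved by allowing $k>d$?

2. *Must a finite method break down or pivot?* The TSVD is analytic as long as no singular value crosses $\varepsilon$, but in general it cannot be expressed in radicals. The Schur recursion is finite, but it fails when certain submatrices of $H$ have $\varepsilon$ as a singular value. Is there a method that is both finite and analytic?

The first question has a combinatorial answer. The covering number $C(m,k,d)$ is the least number of $k$-subsets of $\{1,\dots,m\}$ such that every $d$-subset lies in one of them. Theorem 2 shows that this is the least degree of a semialgebraic rule that solves (1) for generic $H$ with $d(H)=d$. No continuity is assumed. Thus the coincidence in the first question is forced: at minimal rank, no method has fewer branches than the TSVD. Extra rank does help. For $m=7$ and $d=2$, the least degree is 21 at rank 2 and 7 at rank 3, and an optimal rule for rank 3 is read off from the Fano plane.

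The second question is answered by theorem 3. It gives an explicit formula of polynomial length, built from arithmetic operations and square roots of positive numbers. The formula returns a minimal-rank approximant whenever $\varepsilon$ is not a singular value of $H$, and it does not need to be told $d(H)$.

Both results concern exact arithmetic. The degree bound uses matrices with singular values close to $\varepsilon$, and does not apply if a gap around $\varepsilon$ is promised. The formula is not proposed as a competitor to the Schur algorithm in speed.

The closest earlier result on the first question is the Euclidean distance degree $\binom md$ of the real matrices of rank at most $d$ [3]. That number counts the critical points of one optimization problem, whereas theorem 2 minimizes over all rules that meet a tolerance. Our lower bound compares the sign patterns that are compatible with one valuation. This is the method of fans from real algebraic geometry [4]. Related lower bounds are those of Rabin on sign tests [5] and of Stengle on square roots in separating functions [6]. To our knowledge, covering designs have not appeared in this connection.

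As to the second question, breakdown is usually removed by data-dependent decisions, as in diagonal pivoting [7] and the signed URV decomposition [8]. On the theoretical side, Bilski and Kucharz [9] approximate maps from compact sets into Grassmannians by piecewise rational maps of any finite smoothness. Here the map is analytic, its domain is not compact, and its cost is bounded. The use of square roots to separate what polynomials cannot goes back to Mostowski [10]. Our construction also uses Newton's iteration for the matrix sign function [11], and a family of subspaces of the type used by Forbes and Shpilka [12].

## 2. RULES, DEGREES AND FORMULAS

Let $\Omega_d$ be the set of matrices with $d(H)=d$ and no singular value equal to $\varepsilon$, and let $\Omega=\Omega_0\cup\dots\cup\Omega_m$. We regard these as open semialgebraic subsets of $\mathbb R^{2mn}$. A statement holds *generically* if it holds outside the zero set of some nonzero polynomial.

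A *rule* is a semialgebraic map $H\mapsto\hat H$, defined generically on a union of sets $\Omega_d$. Functions that agree generically are identified. Let $\mathbb K$ be the field of real rational functions on $\mathbb R^{2mn}$, and let $\mathcal A$ be the $\mathbb K$-algebra generated by the real and imaginary parts of the entries of $\hat H$. Semialgebraic functions are algebraic over $\mathbb K$ [13], and $\mathcal A$ has no nilpotents. Hence $\mathcal A$ is a finite product of finite field extensions of $\mathbb K$. The *degree* of the rule is $\dim_{\mathbb K}\mathcal A$.

The degree counts the complex branches of the rule at a generic $H$. A rule that switches among $N$ rational expressions has degree at most $N$, because $\mathcal A$ lies in the span of $N$ indicator functions.

A *direct method* is a finite computation tree over the reals. It uses real constants, the operations $+,-,\times,\div,\sqrt{\ }$, and two-way tests "$x>0$?". It *breaks down* at $H$ if it divides by zero or meets a radicand that is not positive. A *formula* is a direct method without tests. The output of a formula is real-analytic wherever the formula does not break down.

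**Lemma 1.** *Suppose that a direct method generically does not break down, and uses at most $s$ square roots and tests together on each input. Then the rule that it computes has degree at most $2^s$.*

PROOF Fix a path with $a$ tests and $b$ roots, and consider functions on the set of inputs that follow it. A root at most doubles the dimension of the algebra generated so far. A division does not enlarge this algebra, since a function without zeros is not a zero divisor and is therefore invertible in it. So the path contributes at most $2^b\le2^{s-a}$ to the degree. The sum of $2^{-a}$ over the paths of a binary tree is at most 1. ∎

## 3. THE LEAST DEGREE OF AN APPROXIMATION RULE

It costs nothing to treat several values of $d$ at once. Let $\mathcal D$ be a nonempty subset of $\{0,\dots,m\}$, and for each $d\in\mathcal D$ fix a rank bound $k_d$ with $d\le k_d\le m$. Call a family $\mathcal B$ of subsets of $\{1,\dots,m\}$ a *cover* if every subset $\alpha$ with $|\alpha|\in\mathcal D$ lies in some $\beta\in\mathcal B$ with $|\beta|\le k_{|\alpha|}$.

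The Schur factorization turns a cover into a rule. The algorithm of [1] produces an upper triangular $X$ and a signature matrix $\tilde J$ with $\varepsilon^2I-HH^H=X\tilde JX^H$. Scaling the columns of $X$ gives

$$G:=\varepsilon^2I-HH^H=UDU^H,\tag{2}$$

with $U$ unit upper triangular and $D$ real diagonal. These factors exist whenever the trailing principal minors of $G$ are nonzero, hence generically, and they are rational functions on $\mathbb R^{2mn}$. By the law of inertia, the set $\alpha=\{j:D_{jj}<0\}$ has $d(H)$ elements.

Assign to each $\alpha$ a member $\beta\supset\alpha$ of the cover with $|\beta|\le k_{|\alpha|}$. Let $U_\beta$ consist of the corresponding columns of $U$, and put

$$\hat H=U_\beta(U_\beta^HU_\beta)^{-1}U_\beta^HH.\tag{3}$$

With a smallest cover, this rule cannot be improved upon, even by rules that solve polynomial equations of any degree.

**Theorem 2.** *Consider the rules on $\bigcup_{d\in\mathcal D}\Omega_d$ that generically satisfy*

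$$\|H-\hat H\|\le\varepsilon,\qquad \operatorname{rank}(\hat H)\le k_{d(H)}.\tag{4}$$

*Their least degree is equal to the least size of a cover, and it is attained by a rule of the form (3).*

PROOF If $U_\beta^Hy=0$, then $y^HGy\ge0$ by (2), that is, $\|H^Hy\|\le\varepsilon\|y\|$. Since $H-\hat H$ in (3) is the orthogonal projection of $H$ onto the space of these $y$, the rule satisfies (4). It switches among at most $|\mathcal B|$ rational expressions, so its degree is at most $|\mathcal B|$.

Conversely, let a rule of degree $N$ satisfy (4). We construct a cover with at most $N$ members.

*Step 1: reduction to diagonal matrices.* Choose a basis $f_1=1,f_2,\dots,f_N$ of $\mathcal A$ that consists of monomials in the generators. Finitely many relations express the products of the generators with the $f_l$ in this basis. There is a nonzero polynomial $\psi$, divisible by all denominators in these relations, such that the relations and (4) hold at all points of the domain where $\psi\ne0$.

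Take the SVD of a matrix at which $\psi\neq0$. It provides unitary matrices $P,Q$ such that $\psi$ does not vanish identically on the matrices

$$H(x)=P\,[\,\varepsilon I-\operatorname{diag}(x)\quad 0\,]\,Q,\qquad x\in\mathbb R^m.$$

Restrict the rule to those $x$ with $0<|x_j|<\varepsilon$ whose number of negative entries lies in $\mathcal D$. That number is $d(H(x))$. The relations survive the restriction, so the restricted entries generate an algebra $\mathcal A'$ of dimension at most $N$ over $\mathbb R(x)$. It is again a product of fields.

Multiplying $H$ and $\hat H$ by constant unitary matrices, we may take $P$ and $Q$ to be identities. Then $G=\operatorname{diag}(a_j)$, where $a_j=x_j(2\varepsilon-x_j)$ has the sign of $x_j$. If $y^H\hat H=0$, then $\|y^HH\|\le\varepsilon\|y\|$ by (4). Thus, for generic $x$,

$$y^H\hat H=0\quad\Rightarrow\quad\sum_j a_j|y_j|^2\ge0.\tag{5}$$

*Step 2: valuations.* Let $\mathbb S$ be the field of Hahn series $\sum c_\lambda t^\lambda$, with real coefficients and exponents in the lexicographically ordered group $\mathbb Q^m$. This field is real closed. The sign of a nonzero series is that of its leading coefficient, and its valuation $\nu$ is its least exponent.

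Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb Q^m$. For each $\alpha$ with $|\alpha|\in\mathcal D$, define a point $x^\alpha\in\mathbb S^m$ with infinitesimal entries by

$$x_j^\alpha=-t^{e_j}\quad(j\in\alpha),\qquad x_j^\alpha=t^{e_j}\quad(j\notin\alpha).$$

No nonzero real polynomial vanishes at $x^\alpha$. By the Tarski–Seidenberg principle [13, ch. 5], the rule extends to $\mathbb S$, and the rank bound and (5) hold at $x^\alpha$. Evaluation at $x^\alpha$ is a homomorphism $\phi_\alpha:\mathcal A'\to\mathbb S$. It factors through an embedding of one field factor $\mathbb F$ of $\mathcal A'$, and $w=\nu\circ\phi_\alpha$ is a valuation on $\mathbb F$.

On a polynomial in $x$, the value of $w$ is the least exponent that occurs, whatever $\alpha$ is. So all these valuations extend the same valuation of $\mathbb R(x)$, whose value group is $\mathbb Z^m$.

Sort the sets $\alpha$ into *families* according to the pair $(\mathbb F,w)$, and let $\Lambda\subset\mathbb Q^m$ be the value group of $w$. Different maps $w$ on the same field are inequivalent valuations, because an isomorphism between subgroups of $\mathbb Q^m$ that fixes $\mathbb Z^m$ pointwise is the identity. The fundamental inequality of valuation theory [14, sec. 3.3] states that, in a finite field extension, the ramification indices of the inequivalent extensions of a valuation add up to at most the degree. Hence

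$$\sum_{\text{families}}[\Lambda:\mathbb Z^m]\le N.\tag{6}$$

It remains to cover the sets of one family by at most $[\Lambda:\mathbb Z^m]$ sets of admissible size.

*Step 3: the sets that cover a family.* Fix a family, with data $\mathbb F,w,\Lambda$. Suppose that $f\in\mathbb F$ is nonzero and $w(f)\in2\Lambda$. We claim that $\phi_\alpha(f)$ has the same sign for all $\alpha$ in the family. Indeed, write $f=g^2f_0$ with $w(f_0)=0$, and let $c$ be the leading coefficient of $\phi_\alpha(f_0)$ for one $\alpha$. Then $w(f_0-c)>0$, so $c$ is the leading coefficient for every $\alpha$ in the family.

Partition $\{1,\dots,m\}$ into *classes* according to the residue of $w(a_j)=e_j$ modulo $2\Lambda$. If $j$ and $l$ are in one class, the claim applies to $a_ja_l$. So either every $\alpha$ in the family separates $j$ from $l$, or none does. There are thus two kinds of classes:

- A *split* class has a fixed partition into two nonempty parts, and its intersection with each $\alpha$ is one of these parts.
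- A *whole* class is, for each $\alpha$, either contained in $\alpha$ or disjoint from it.

Let $\beta_0$ be the union of the whole classes that lie in at least one member of the family, and put $\beta(\alpha)=\alpha\cup\beta_0$.

If there are $h$ split classes, then $\beta(\alpha)$ takes at most $2^h$ values. Choose two indices $j\ne l$ in each split class. The $h$ vectors $(e_j-e_l)/2$ lie in $\Lambda$ and have disjoint supports, so they generate a subgroup of order $2^h$ in $\Lambda/\mathbb Z^m$. Hence there are at most $[\Lambda:\mathbb Z^m]$ different sets $\beta(\alpha)$.

*Step 4: their size.* Suppose that $|\beta(\alpha)|>k_{|\alpha|}$. Regard $\hat H$ as a matrix over the field $\mathbb F(\sqrt{-1})$. Its rank is at most $k_{|\alpha|}$, since $\phi_\alpha$ is injective on $\mathbb F$. So there is a nonzero vector $y$ over this field, supported on $\beta(\alpha)$, with $y^H\hat H=0$. Put

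$$q=\sum_j a_j|y_j|^2\in\mathbb F.$$

By (5), $\phi_{\alpha'}(q)\ge0$ for every $\alpha'$ in the family.

For $y_j\ne0$ we have $w(|y_j|^2)=2\min\{w(\operatorname{Re}y_j),w(\operatorname{Im}y_j)\}\in2\Lambda$. Therefore the indices of the terms of least valuation in $q$ all belong to one class. If this class is split, these indices lie in $\alpha$, and we take $\alpha'=\alpha$. If it is whole, it is part of $\beta_0$, and we take a member $\alpha'$ of the family that contains it.

In both cases $\phi_{\alpha'}$ makes all terms of least valuation negative. They cannot cancel, so $\phi_{\alpha'}(q)<0$, a contradiction.

Thus the sets $\beta(\alpha)$, taken over all families, form a cover. By (6), it has at most $N$ members. ∎

The same proof applies to real matrices and real approximants.

## 4. COMPUTATION OF $\hat H$ WITHOUT BREAKDOWN

The Schur factorization itself cannot be made continuous on $\Omega_d$ if $0<d<m$. It writes $G=AA^H-BB^H$, where $B$ has $d$ columns. Take $H=[2\varepsilon P\;\;0]$, with $P$ an orthogonal projector of rank $d$. Then $G$ is negative definite on the range of $P$, so $B^H$ maps this range isomorphically onto $\mathbb C^d$. A continuous $B$ would therefore trivialize the tautological bundle of the Grassmannian, whose first Chern class is not zero.

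This obstruction concerns the basis $B$. For the approximant itself, the situation is different.

**Theorem 3.** *There is a formula with $O(m^2n+m^8)$ operations, of which at most $2m^2+3m$ are square roots, that does not break down at any $H\in\Omega$ and returns a matrix $\hat H$ of rank $d(H)$ with $\|H-\hat H\|<\varepsilon$.*

The formula first approximates the involution $\operatorname{sign}(G)$, and then rounds the approximation to an exact involution nearby. An eigenspace of that involution determines $\hat H$. The difficulty lies in the rounding, which we treat first.

Determinants, adjugates and characteristic polynomials are computed by the Faddeev–LeVerrier recursion, which takes $O(m^4)$ operations and divides only by integers. In particular, the inversion of a nonsingular matrix never breaks down. We call a quantity *moderate* if its size is at most $2^{\operatorname{poly}(m)}$, for a polynomial that does not depend on the data.

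### Elementary corrections

Each fixed involution $J$ gives a line along which the defect $S^2-I$ can be removed gradually.

**Lemma 4.** *Let $J^2=I$, $S^2=I+\rho R$ and $SR=RS$, where $\rho$ is a scalar. Suppose that $T=S+J$ is invertible, and put $K=RT^{-1}$. Then for every scalar $t$, the matrices $S_t=S-tK$ and $R_t=R-tK^2$ commute, and*

$$S_t^2=I+(\rho-t)R_t.$$

PROOF We have $ST=TJ+\rho R$. Multiplying by $T^{-1}$ on both sides, and then by $R$ on the left, gives $KS=RJT^{-1}+\rho K^2$. Also $SK=RST^{-1}$. Hence $SK+KS=R+\rho K^2$, and

$$S_t^2=I+\rho R-t(R+\rho K^2)+t^2K^2=I+(\rho-t)R_t.$$

For $t\ne\rho$, this shows that $R_t$ commutes with $S_t$. The case $t=\rho$ follows by continuity. ∎

The choice $t=\rho$ gives an exact involution, but it is not available when $T$ is singular. We will use several involutions $J$, and let each remove a share of the defect that vanishes with its own $\det T$.

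### Reference involutions

Let $r=m^2$, let $\omega$ be a primitive $r$-th root of unity, let $\Delta(z)=\operatorname{diag}(1,z,\dots,z^{m-1})$, and let $F$ be the unitary $m\times m$ Fourier matrix. For given $p$, put $J_0=\operatorname{diag}(I_p,-I_{m-p})$ and

$$J_j=\Delta(\omega^j)FJ_0F^H\Delta(\omega^j)^H,\qquad v_j(S)=\det(S+J_j),\qquad j=1,\dots,r.\tag{7}$$

**Lemma 5.** *If $S_*$ is a Hermitian involution with $p$ positive eigenvalues, then $1/\max_j|v_j(S_*)|$ is moderate.*

PROOF The cases $p=0$ and $p=m$ are clear. Otherwise, let $Y$ be an orthonormal basis of the positive eigenspace of $S_*$, and let $E$ consist of the first $p$ columns of $F$. The polynomial

$$\pi(z)=\det(Y^H\Delta(z)E)$$

has degree less than $r$. The matrix $S_*+J_j$ maps each eigenspace of $J_j$ into the corresponding eigenspace of $S_*$, by $\pm2$ times the orthogonal projection. Complementary minors of a unitary matrix have equal modulus, so

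$$|v_j(S_*)|=2^m|\pi(\omega^j)|^2.$$

By Fourier inversion, $|\pi(x)|\le rx^r\max_j|\pi(\omega^j)|$ for $x\ge1$. It is thus enough to find a moderate $x\ge1$ for which $1/|\pi(x)|$ is moderate.

The maximal minors of $E$ are scaled Vandermonde determinants in $m$-th roots of unity. Their moduli lie between $m^{-m^2}$ and 1. Put $L=2^{m+1}m!\,m^{m^2}$.

The minor of $\Delta(x)Y$ on a row set $\alpha$ is a constant times $x^{s(\alpha)}$, where $s(\alpha)=\sum_{l\in\alpha}(l-1)<r$. The exponent of a largest minor is nondecreasing in $x$. So it has the same value at three consecutive points among $1,L,\dots,L^{2r}$. Let $x$ be the middle one of these points, and let $\alpha$ be the row set of a largest minor there. Comparison at $xL$ and $x/L$ shows that, at $x$, every minor with another exponent is smaller by a factor of at least $L$.

This applies in particular to the row sets that differ from $\alpha$ by one exchange. Multiply $\Delta(x)Y$ on the right so that its rows $\alpha$ form the identity. By Cramer's rule, all entries in the other rows then have modulus at most $1/L$. Consequently every other maximal minor is at most $m!/L$ times the largest one. The largest one is at least $2^{-m}$, since $x\ge1$ and $Y$ is orthonormal. The Cauchy–Binet formula now gives

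$$|\pi(x)|\ge2^{-m}\bigl(m^{-m^2}-2^mm!/L\bigr)=2^{-m-1}m^{-m^2}.\qquad∎$$

### Rounding recursion

At the start of step $j$, for $j=r,\dots,1$, the recursion holds matrices $S,R$ and scalars $u,c_1,\dots,c_j$ such that

$$S^2=I+u^2R,\qquad SR=RS,\qquad u=\sum_{l\le j}c_l\,v_l(S)^3.\tag{8}$$

The step removes the last term of the sum by an elementary correction. When no terms are left, $u=0$ and $S$ is an involution.

A correction also changes the determinants $v_l(S)$ that remain in the sum. The essential point is that this feedback can be compensated exactly by solving one quadratic equation. The result is algorithm 1, in which $\mu[a,b]$ is the divided difference of the polynomial $\mu$, itself a polynomial in $a$ and $b$.

> **Input:** $S$, and the involutions $J_1,\dots,J_r$
>
> **Output:** an involution, stored in $S$
>
> $R:=S^2-I,\qquad u:=1,\qquad c_l:=\overline{v_l(S)}^{\,3}\big/\sum_i|v_i(S)|^6\quad(l=1,\dots,r)$
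>
> for $j=r$ downto 1,
>
> $\qquad T:=S+J_j,\qquad v:=\det T,\qquad Z:=R\operatorname{adj}(T)$
>
> $\qquad g(z):=\sum_{l<j}c_l\det\bigl((S+J_l)T-zR\bigr)^3,\qquad\mu(z):=(g(z)-g(0))/z$
>
> $\qquad\theta:=2c_j\big/\bigl(1+\sqrt{1+4c_j\mu(u^2)}\,\bigr)$
>
> $\qquad u':=u-\theta v^3,\qquad t:=u^2-u'^2$
>
> $\qquad\kappa:=1+2\theta\mu(t)-\theta^2v^3u'\,\mu[t,u^2]$
>
> $\qquad S:=S-\theta(u+u')v^2Z,\qquad R:=R-\theta(u+u')vZ^2$
>
> $\qquad u:=u',\qquad c_l:=c_l/\kappa\quad(l<j)$
>
> end

Algorithm 1. Rounding a near-involution. The square root is the principal one.

**Lemma 6.** *Let $\eta=2^{-m-1}/m$. There is a $\delta\in(0,\eta]$, with $1/\delta$ moderate, for which the following holds. If $S_*$ is a Hermitian involution with $p$ positive eigenvalues and $\|S-S_*\|\le\delta$, then algorithm 1 does not break down and returns an involution within $\eta$ of $S_*$. It is a formula with $O(m^8)$ operations and $2m^2$ real square roots.*

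PROOF *The invariant.* Initially (8) holds with $j=r$. Assume that it holds at the start of step $j$, and that this step does not break down. The definition of $\theta$ gives

$$\theta+\theta^2\mu(u^2)=c_j.\tag{9}$$

Suppose first that $v\ne0$. Since $t=\theta v^3(u+u')$, the new matrices are $S_t$ and $R_t$ of lemma 4, with $\rho=u^2$ and $\rho-t=u'^2$. This gives the first two conditions in (8).

For the third, note that $v_l(S_t)=\det((S+J_l)T-tR)/v$, that $g(0)/v^3=u-c_jv^3$, and that $u+u'=\theta v^3+2u'$. Hence

$$\begin{aligned}\sum_{l<j}c_lv_l(S_t)^3&=g(t)/v^3\\&=u-c_jv^3+\theta(\theta v^3+2u')\mu(t)\\&=u'+2\theta u'\mu(t)+v^3\bigl(\theta+\theta^2\mu(t)-c_j\bigr).\end{aligned}$$

By (9), the last bracket equals $\theta^2(\mu(t)-\mu(u^2))=-\theta^2u'^2\mu[t,u^2]$. So the sum is $\kappa u'$, and division of the $c_l$ by $\kappa$ restores (8).

If $v=0$, then $t=0$, and $S,R,u$ do not change. Every determinant in $g$ vanishes at $z=0$, so that $\mu(0)=0$ and $\kappa=1$. The term that is dropped from (8) is zero.

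*Absence of breakdown.* For a suitable $\delta$ with moderate inverse, lemma 5 shows that $1/\max_l|v_l(S)|$ is moderate. The initial $c_l$ are then defined, and bounded by a moderate number $\Gamma_0$.

Write $\delta_j=\max\{\|S-S_*\|,\|R\|\}$ at the start of step $j$, and $\delta_0$ for the final value. Suppose that $\delta_j\le1$ and that all $|c_l|\le2^r\Gamma_0$. Then $v$, $u$ and $\operatorname{adj}(T)$ are moderate. The polynomial $g$ has degree at most $3m$, and its coefficient of $z^i$ is homogeneous of degree $i$ in $R$. So $Z$ and all coefficients of $\mu$ are bounded by a moderate multiple of $\delta_j$.

Going through the step line by line, we obtain a moderate $\Gamma\geq1$, independent of $j$, such that $\Gamma\delta_j\le1$ implies, in this order,

$$|4c_j\mu(u^2)|\le\tfrac12,\qquad|\theta|\le2|c_j|,\qquad|\kappa-1|\le\tfrac12,\qquad\delta_{j-1}\le\Gamma\delta_j.$$

Here the bound on $\theta$ makes $u'$ and $t$ moderate, which gives the last two bounds. The $|c_l|$ at most double in a step, so the assumption on them persists. Since $\delta_r\le3\delta$, any $\delta\le\eta\Gamma^{-r}/3$ lets all steps go through and gives $\delta_0\le\eta$.

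*The count.* For $|z-1|\le\frac12$, the identity $\sqrt z=(z+|z|)/\sqrt{2(|z|+\operatorname{Re}z)}$ uses two square roots of positive numbers.

The numbers $\mu(u^2)$, $\mu(t)$ and $\mu[t,u^2]$ are divided differences of $g$ at $0,u^2,t$. They are obtained without division from the remainders of $g$ modulo $z(z-u^2)$ and modulo $z(z-u^2)(z-t)$. Arithmetic modulo these polynomials costs only a constant factor. So each of the $r$ steps takes $O(rm^4)$ operations. ∎

### The complete formula

The eigenvalues of $G$ can have arbitrarily different sizes, so no fixed number of Newton steps applied to $G$ would reach the accuracy $\delta$. A congruence removes this difficulty.

PROOF OF THEOREM 3 Let $H\in\Omega$, $d=d(H)$, $p=m-d$ and $S_*=\operatorname{sign}(G)$.

*Balancing.* Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $G$, in order of decreasing modulus. Let $b_l$ be the $l$-th elementary symmetric function of their squares, with $b_0=1$. These positive numbers are read from the characteristic polynomial of $G^2$. Put

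$$\tau_l=b_l/b_{l-1},\qquad M=\sum_{l=1}^m\tau_l^{3/4}(\tau_lI+G^2)^{-1}.$$

This takes $2m$ square roots. From $\lambda_1^2\cdots\lambda_l^2\le b_l\le2^m\lambda_1^2\cdots\lambda_l^2$ we get $2^{-m}\le\tau_l/\lambda_l^2\le2^m$. On an eigenvector of $G$ with eigenvalue $\lambda$, the matrix $M$ has eigenvalue

$$|\lambda|^{-1/2}\sum_l\chi(\tau_l/\lambda^2),\qquad\chi(x)=\frac{x^{3/4}}{1+x}.$$

Now $0<\chi\le1$, and $\chi\ge2^{-m-1}$ on $[2^{-m},2^m]$. Hence $G_0=MGM$ has sign $S_*$, and the moduli of its eigenvalues lie in $[4^{-m-1},m^2]$.

*Approximation.* Starting from $G_0$, iterate $S:=(S+S^{-1})/2$. Each eigenvalue $s$ keeps its sign, and the ratio $(|s|-1)/(|s|+1)$ is squared at each step. Initially this ratio has modulus at most $1-4^{-m-1}$. Since $1/\delta$ is moderate, a fixed number $O(m)$ of steps gives $\|S-S_*\|\le\delta$.

The number $\tilde p=(m+\operatorname{tr}S)/2$ differs from $p$ by less than $\frac12$. So the $l$-th diagonal entry of $J_0$ is $\xi_l/\sqrt{\xi_l^2}$, where $\xi_l=\tilde p-l+\frac12\ne0$. With these $m$ square roots we obtain the involutions (7).

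*Rounding.* Algorithm 1 now gives an involution $\hat S$ with $\|\hat S-S_*\|\le\eta$. Let $y$ be a unit vector with $\hat Sy=y$. Its component in the negative spectral subspace of $G$ is $(\hat S-S_*)y/2$, of norm at most $\eta/2$. Therefore

$$y^HG_0y\ge4^{-m-1}(1-\eta^2/4)-m^2\eta^2/4>0.$$

So $G_0$ is positive definite on $\ker(\hat S-I)$, which has dimension at most $p$. The space $\ker(\hat S+I)$ meets $\ker(S_*-I)$ only in zero, so it has dimension at most $d$. The two dimensions add up to $m$, and are thus $p$ and $d$.

It follows that $G$ is positive definite on the $p$-dimensional range of the idempotent $W=\frac12M(I+\hat S)M^{-1}$. By Kaplansky's formula [15, sec. 4.6], the orthogonal projector onto this range is

$$\Pi=WW^H\bigl(I+(W-W^H)(W^H-W)\bigr)^{-1},$$

where the inverted matrix is positive definite.

Put $\hat H=(I-\Pi)H$. Positivity of $G$ on the range of $\Pi$ means that $\|H-\hat H\|=\|\Pi H\|<\varepsilon$. The rank of $\hat H$ is at most $d$, and hence equal to $d$. Forming $G$ and $\hat H$ takes $O(m^2n)$ operations, and the rest takes $O(m^8)$. ∎

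## 5. APPLICATIONS

### Trading rank for degree

The covers in theorem 2 are familiar objects in the following cases.

**Corollary 7.** *The least degree of a rule that generically solves (1) on $\Omega_d$ is $C(m,k,d)$. It is at least $\binom md/\binom kd$, with equality if and only if a Steiner system $S(d,k,m)$ exists. The least degree of a rule that generically gives minimal-rank $\varepsilon$-approximants on all of $\Omega$ is $2^m$.*

PROOF For $\mathcal D=\{d\}$, the members of a cover may be enlarged to size $k$. Each then contains $\binom kd$ sets of size $d$. Equality in the resulting bound means that every $d$-set is covered exactly once, which is the definition of a Steiner system. If $k_d=d$ for all $d$, a cover must contain every subset. ∎

Table 1 lists some classical covering numbers [16].

Table 1. Least degree of a rule for (1) on $\Omega_d$.

| Case | Least degree |
|---|---|
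| $k=d$ | $\binom md$ |
| $d=1$ | $\lceil m/k\rceil$ |
| $d=2,\ k=3$ | $\lceil\frac m3\lceil\frac{m-1}2\rceil\rceil$ |
| $d=m-3,\ k=m-2$ | $\lfloor(m-1)^2/4\rfloor$ |
| $k=m-1$ | $d+1$ |

For fixed $d$ and $k$, Rödl's theorem [17] shows that the least degree is $(1+o(1))\binom md/\binom kd$ as $m\to\infty$. For $d=m-4$ and $k=m-3$, finding it is equivalent to Turán's problem for the tetrahedron.

If the rank may exceed $d(H)$ by a fixed amount $\ell$ on all of $\Omega$, the covers are the asymmetric binary covering codes of radius $\ell$. By [18], the least degree is then of order $2^m/m^\ell$.

### Square roots and sign tests

**Corollary 8.** *A direct method that generically solves (1) on $\Omega_d$ uses, on some input, at least $\log_2C(m,k,d)$ square roots and tests together. For minimal-rank approximation on all of $\Omega$, the least possible number is exactly $m$.*

PROOF The lower bounds follow from lemma 1 and corollary 7. The rule (3) with $\beta=\alpha$ uses no roots, and tests only the $m$ diagonal entries of $D$. ∎

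In this measure the Schur factorization, in the form (2), is optimal. A formula has no tests, so it must pay in square roots instead. It needs at least $m$ of them on $\Omega$, and at least $\log_2\binom md$ for minimal rank even if $d$ is known in advance. Theorem 3 uses $O(m^2)$.

We have not determined whether a breakdown-free formula of polynomial length can do with $O(m)$ square roots. We also leave open whether, for $k>d$, the degree $C(m,k,d)$ is always attained by an analytic rule, as it is by the TSVD for $k=d$.
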